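\documentclass[oneside, 12pt, english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{esint}
\usepackage{babel}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\Ek}{\mathbb E_\kappa}
\newcommand{\Pk}{\mathbb P_\kappa}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Gaussian Limits for Zeros of Derivatives]
{The Gaussian Limits of the Linear Statistics of Zeros of Derivatives
of Non-Hermitian Characteristic Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary: 30C15, 60B20; secondary: 60F05, 60G55, 60G60}

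\begin{abstract}
Let $p_n$ be the characteristic polynomial of $n^{-1/2}(\chi_{ij})_{i,j\le n}$,
where the $\chi_{ij}$ are i.i.d.\ with mean zero, unit variance and all moments
finite, and are either real or have i.i.d.\ real and imaginary parts.
We prove a central limit theorem, with no normalization, for the $C^3$ linear
statistics of the zeros of the $k$th derivative $p_n^{(k)}$ whenever
$k/n\to t\in[0,1)$. If $t=0$, the centered statistic differs from that of the
eigenvalues by a term tending to zero, so the two have a common Gaussian limit.
If $t>0$, the limit changes: differentiation transports the fluctuations of
$\log|p_n|$ along an explicit map of the plane, and microscopic effects
contribute only a deterministic shift. The main new estimate is a moment bound,
averaged over the unit disc and uniform in $n$, for the microscopic increments
of $\log|p_n|$.
\end{abstract}

\maketitle

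\section{Introduction}

Let $A=A^{(n)}$ be a random $n\times n$ matrix on a probability space
$(\Omega,\mathcal F,\PP)$, and let $p_n(z)=\det(zI-A)$. We write
$Z^{(n)}_1,\dots,Z^{(n)}_n$ for the zeros of $p_n$, and
$X^{n,k}_1,\dots,X^{n,k}_{n-k}$ for those of its $k$th derivative $p_n^{(k)}$.
This paper asks what differentiation does to the fluctuations of the zeros.

At the level of the law of large numbers much is known. For polynomials with
i.i.d.\ zeros, R.~Pemantle and I.~Rivin \cite{pr} conjectured, and
Z.~Kabluchko \cite{k} proved, that the critical points have the same limiting
distribution as the zeros. This has been extended to all $k=o(n)$; see
\cite{anp,zhu,j}. Critical points of characteristic polynomials were studied by
S.~O'Rourke \cite{or}, and a deterministic theorem of V.~Totik \cite{tot}
applies to the circular law. When $k/n\to t>0$ the limiting distribution changes.
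In the rotationally invariant case its evolution was found in \cite{fy,os,hk}
and described by a transport map in \cite{hhjk}. Recent results on this regime
include \cite{or26,j,hp}.

I-S.~Hu and C.-C.~Chang \cite{hc} proposed that finer limit theorems should
also pass from the zeros to the zeros of derivatives. They treated fixed $k$
and zeros lying in a strip, and they pointed out that their hypotheses exclude
the central limit theorems of random matrix theory. In those theorems a sum of
$n$ terms fluctuates on scale one. The eigenvalues are far more rigid than
independent points, and a comparison has to be accurate up to $o(1)$.
For polynomials with real zeros, J.~Jalowy and A.~Marynych \cite{jm} recently
showed that the fluctuations of the coefficients are those of the logarithmic
potential, read at a saddle point. A similar principle appears below, but our
saddle points lie among the zeros. We know of no earlier central limit theorem
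for the zeros of derivatives of non-Hermitian characteristic polynomials and
general smooth test functions, even for $k=1$ and Gaussian entries.

We work under the following assumptions.

{\bf A1}. $A=n^{-1/2}(\chi_{ij})$, where the $\chi_{ij}$ are independent copies
of a variable $\chi$ with $\E\chi=0$, $\E|\chi|^2=1$ and all moments finite.
Either $\chi$ is real ($\beta=1$), or its real and imaginary parts are
i.i.d.\ ($\beta=2$).

{\bf A2}. $1\le k=k_n<n$ and $t_n:=k/n\to t\in[0,1)$.

{\bf A3}. $f:\C\to\mathbb R$ is of class $C^3$ and has compact support.

The linear statistics of interest are
\[
L_n(f)=\sum_{j=1}^n f(Z^{(n)}_j),\qquad
L_n^{(k)}(f)=\sum_{j=1}^{n-k}f(X^{n,k}_j),
\]
and a bar denotes centering by the expectation. Let $\D$ be the unit disc.
B.~Rider and B.~Vir\'ag \cite{rv} found the limit of $\bar L_n$ for complex
Gaussian entries. Under {\bf A1}, G.~Cipolloni, L.~Erd\H os and D.~Schr\"oder
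\cite{ces1,ces2} proved that for real compactly supported $g\in H^{s}(\C)$,
$s>2$,
\begin{equation}\label{ces}
\bar L_n(g)\stackrel{w}{\to}\mathcal N(0,\sigma^2(g)),
\quad\text{with convergence of all moments,}
\end{equation}
where
\[
\sigma^2(g)=\frac1{2\pi\beta}\int_\D|\nabla g_\beta|^2
+\frac1\beta\sum_{j\in\mathbb Z}|j|\,|\hat g_\beta(j)|^2
+\kappa_4\Big(\fint_\D g-\fint_{\partial\D}g\Big)^2 .
\]
Here $g_2=g$, $g_1(z)=(g(z)+g(\bar z))/2$, the $\hat g_\beta(j)$ are the Fourier
coefficients on $\partial\D$, and $\kappa_4=\E|\chi|^4-1-2/\beta$.

The potential of the circular law is $U(w)=(|w|^2-1)/2$ on $\D$ and
$U(w)=\log|w|$ outside. Define
\[
T_t(w)=\begin{cases}w-t/\bar w,&\sqrt t<|w|\le1,\\ (1-t)w,&|w|\ge1.\end{cases}
\]
This is the transport map of \cite{hhjk}. It is a homeomorphism from
$\{|w|>\sqrt t\}$ onto $\C\setminus\{0\}$, and we call its inverse $S_t$. Put
\[
g_{f,t}(z)=\frac1{2\pi}\int_\C\Delta f(x)\log|z-S_tx|\,dx ,
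\]
where $dx$ is area measure. In particular $g_{f,0}=f$.

\begin{theorem}\label{t1}
Assume {\bf A1}--{\bf A3} with $t=0$, that is, $k=o(n)$. Then
\[
\E\,|\bar L_n^{(k)}(f)-\bar L_n(f)|\to0 .
\]
Hence $\bar L_n^{(k)}(f)$ and $\bar L_n(f)$ have the common limit
$\mathcal N(0,\sigma^2(f))$.
\end{theorem}

\begin{theorem}\label{t2}
Assume {\bf A1}--{\bf A3}. Then
\[
\E\,|\bar L_n^{(k)}(f)-\bar L_n(g_{f,t})|\to0,\qquad
\bar L_n^{(k)}(f)\stackrel{w}{\to}\mathcal N\big(0,\sigma^2(g_{f,t})\big).
\]
Finitely many such statistics, with different $f$ and $k$, converge jointly to
a Gaussian vector whose covariance is obtained by polarizing $\sigma^2$.
\end{theorem}

Both theorems come from a comparison of logarithmic potentials. Let
$U'(\rho)=\min(\rho,1/\rho)$ be the radial derivative of $U$, and set
\[
V_t(x)=U(S_tx)+t\log U'(|S_tx|)-t,\qquad \nu_t=\frac1{2\pi}\Delta V_t .
\]
The measure $\nu_t$ has total mass $1-t$. It is rotationally invariant and gives
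mass $y(y+\sqrt{y^2+4t})/2$ to the disc of radius $y\le1-t$. The two fluctuation
fields are
\[
h_n=\log|p_n|-nU,\qquad H_n=\log|p_n^{(k)}|-k\log n-nV_{t_n}.
\]
In Section~4 we construct a canonical entire function $F_\Pi$ whose zeros form
the infinite Ginibre process $\Pi$. For $|s|<1$ let
\[
I_s(F)=\frac1{\sqrt{2\pi}}\int_{\mathbb R}F(isy)e^{-y^2/2}\,dy,\qquad
\gamma(s)=\E\log|I_s(F_\Pi)| .
\]
The function $\gamma$ does not depend on $\chi$, and $\gamma(0)=0$. Finally put
\[
b_t(x)=\begin{cases}\gamma(\sqrt t/|S_tx|),&0<|x|<1-t,\\
-\frac12\log(1-t),&|x|>1-t.\end{cases}
\]

\begin{theorem}\label{t3}
Assume {\bf A1} and {\bf A2}. Then $b_t$ is locally integrable, and for every
continuous compactly supported $\varphi$,
\[
\E\Big|\int_\C\varphi(x)\big[H_n(x)-h_n(S_{t_n}x)-b_t(x)\big]\,dx\Big|\to0 .
\]
\end{theorem}

The local circular law bounds $h_n$ by $n^\varepsilon$. That is too weak here,
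because for $t>0$ the difference $H_n-h_n\circ S_{t_n}$ is a nonlinear function
of the nearby eigenvalues. The next estimate removes the factor $n^\varepsilon$
from the increments of $h_n$.

\begin{theorem}\label{t4}
Assume {\bf A1}. For all $p\ge1$ and $\varepsilon,C_1>0$ there is a constant $C$
such that, for all $n$ and all $|\zeta|\le C_1\sqrt n$,
\[
\int_\D\E\,|h_n(w+\zeta/\sqrt n)-h_n(w)|^p\,dw\le C(1+|\zeta|)^\varepsilon .
\]
\end{theorem}

\begin{remark}
The range $k=o(n)$ in Theorem~\ref{t1} is optimal. Indeed
$\sum_jX^{n,k}_j=(1-t_n)\Tr A$, so the conclusion fails for any other sequence
$k$ if $f(x)=\Re x$ on a large disc.
\end{remark}

\begin{remark}
It is the potential that is transported, and in general
$g_{f,t}\ne f\circ T_t$. If $f$ is radial, so is $g=g_{f,t}$, and
$\rho g'(\rho)=yf'(y)$ with $y=T_t\rho$. For $\beta=2$ and $\kappa_4=0$ this gives
\[
\sigma^2(g_{f,t})=\frac12\int_0^{1-t}\frac{y^2f'(y)^2}{\sqrt{y^2+4t}}\,dy .
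\]
\end{remark}

Section~2 compares $p$ and $p^{(k)}$ for a deterministic polynomial.
Section~3 proves Theorem~\ref{t4}. Section~4 contains the proofs of
Theorems~\ref{t1}--\ref{t3} and closes with two remarks.

\section{A comparison formula}

In this section $p$ is any monic polynomial of degree $n$ and $t=k/n$. We drop
the subscripts from $h,H,S,T,V$. Throughout the paper $B(a,r)$ is a disc,
$B(0,C_0)$ is a fixed disc so large that it contains all points at which $h$ is
evaluated in this section and in Section~4, and $h^*=\sup_{B(0,C_0)}h$.
The constants below depend only on $C_0$ and on a positive lower bound for $1-t$.

For $y>0$ we have $S(y)=(y+\sqrt{y^2+4t})/2$ if $y\le1-t$, and $S(y)=y/(1-t)$
otherwise. So $1/2\le S'\le C$, the ratio $S(y)/y$ is nonincreasing, and
\[
S(y)-y=t/U'(S(y)),\qquad V'(y)=U'(S(y)).
\]
On bounded sets it follows that
\begin{equation}\label{reg}
|\nabla V|\le1,\qquad|\nabla^2V(x)|\le\frac C{|x|},\qquad
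|Sx-Sx_0|\le C\,\frac{|x-x_0|}{|x_0|}.
\end{equation}
The Jacobian $J$ of $T$ is $1-t^2/|w|^4$ in $\D$ and $(1-t)^2$ outside. In
particular $J\le1$.

\begin{lemma}\label{comp}
Let $x\ne0$, $w=Sx$ and $z_\theta=x+(w-x)e^{i\theta}$.

{\rm(a)} We have
\[
e^{H(x)}\le C\sqrt k\int_{-\pi}^\pi e^{h(z_\theta)-n[U(w)-U(z_\theta)]}\,d\theta .
\]
In particular $H(x)\le h^*+C\log n$.

{\rm(b)} There is $c_1>0$ such that
\[
e^{h(w)}\le k\,e^{h^*-c_1n|x|^2}+C\sup_{x'\in[0,w]}e^{H(x')-c_1n|x'-x|^2}.
\]

{\rm(c)} If $|w|<1$ and $p(w)\ne0$, then $H(x)-h(w)=\log|\Xi(w)|$, where
\begin{gather*}
\Xi(w)=\int_{-\pi}^\pi
F_w\Big(\frac{\sqrt{tk}}{\bar w}(e^{i\theta}-1)\Big)\omega_k(\theta)\,d\theta,\\
F_w(\zeta)=\frac{p(w+\zeta/\sqrt n)}{p(w)}e^{-\sqrt n\,\bar w\zeta},\qquad
\omega_k(\theta)=\frac{k!\,e^k}{2\pi k^k}e^{k(e^{i\theta}-1-i\theta)}.
\end{gather*}
Moreover $\int_{-\pi}^\pi\omega_k=1$ and
$|\omega_k(\theta)|\le\sqrt k\,e^{-k(1-\cos\theta)}$.
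\end{lemma}

\begin{proof}
Let $r=w-x$, so that $|r|=t/U'(|w|)$. Cauchy's formula and the definition of $V$
give
\begin{equation}\label{cauchy}
p^{(k)}(x)=\frac{k!}{2\pi r^k}\int_{-\pi}^\pi p(z_\theta)e^{-ik\theta}d\theta,
\qquad n^ke^{nV(x)}=\frac{k^ke^{-k}}{|r|^k}\,e^{nU(w)} .
\end{equation}
Since $k!\,e^k/k^k\le e\sqrt k$ and $|z_\theta|\le|w|$, part (a) follows. For (c)
note that $r=t/\bar w$ and
$p(z_\theta)=p(w)F_w(\sqrt n\,r(e^{i\theta}-1))e^{k(e^{i\theta}-1)}$.

For (b) let $\rho=|w|$ and $y_0=|x|$. If $p_{<k}$ is the part of $p$ of degree
less than $k$, then
\begin{equation}\label{taylor}
p(w)=p_{<k}(w)+\frac1{(k-1)!}\int_0^w(w-x')^{k-1}p^{(k)}(x')\,dx' .
\end{equation}
Cauchy's estimates on $|z|=\sqrt t$ give
$|p_{<k}(w)|\le k\,e^{h^*+nU(\sqrt t)}(\rho/\sqrt t)^k$. Also
\[
U(\rho)-U(\sqrt t)-t\log\frac\rho{\sqrt t}
=\int_{\sqrt t}^\rho\Big(U'(s)-\frac ts\Big)ds\ge c(\rho-\sqrt t)^2\ge cy_0^2/4 .
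\]
This accounts for the first term in (b). For $0\le y<\rho$ put
\[
\Psi(y)=U(\rho)-t\log\frac{\rho-y}t-t-V(y),\qquad b=\frac{\rho-y}{|r|}.
\]
Then $\Psi(y_0)=0$ and $\Psi'(y)=U'(S(y))(S(y)-\rho)/(\rho-y)$. If $y\ge y_0/2$,
then $S(y)\ge\rho/2$, so $U'(S(y))\ge cU'(\rho)$ and
$|d\Psi/db|\ge ct|b-1|/b$. Hence
\begin{equation}\label{psi}
n\Psi(y)\ge ck\,\psi(b),\qquad\psi(b)=b-1-\log b .
\end{equation}
With a smaller $c$ this also holds for $y<y_0/2$, because $\Psi$ decreases on
$[0,y_0]$ and $\psi(1+2s)\le4\psi(1+s)$ for $s\ge0$. From
$\psi(b)\ge(b-1)^2/(2\max(b,1))$ we also get $k\psi(b)\ge cn(y-y_0)^2$.

The modulus of the last term of \eqref{taylor}, divided by $e^{nU(w)}$, is at most
\[
\frac{k^ke^{-k}}{(k-1)!}\int_0^\rho e^{H(yw/\rho)-n\Psi(y)}\frac{dy}{\rho-y}.
\]
The prefactor is at most $\sqrt k$. Half of $n\Psi$ supplies the Gaussian weight
in (b). The other half is integrated using \eqref{psi} and
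$\sqrt k\int_0^\infty e^{-ck\psi(b)}db/b=\sqrt k\,\Gamma(ck)(e/ck)^{ck}\le C$.
\end{proof}

A lower bound for $H$ at one point controls $H$ on a disc around it.

\begin{lemma}\label{sub}
Let $q\ge1$, $a\in\mathbb R$ and $M>0$. If $H-a\le M$ on $B(x_1,2d)$ and
$H(x_1)-a\ge-M$, then
\[
\fint_{B(x_1,d)}|H-a|^q\le C_q\Big(M+\frac{nd^2}{|x_1|+d}\Big)^q .
\]
\end{lemma}

\begin{proof}
By \eqref{reg}, $V$ differs on $B(x_1,2d)$ from an affine function by at most
$Cd^2/(|x_1|+d)$. So, up to $n$ times this error, $H-a$ is subharmonic. If $s$
is subharmonic, $s\le M$ on $B(x_1,2d)$ and $s(x_1)\ge-M$, then the Riesz
representation gives $\fint_{B(x_1,d)}|s|^q\le C_qM^q$.
\end{proof}

\section{Increments of the logarithmic potential}

We assume {\bf A1}. An event holds \emph{with overwhelming probability} if its
complement has probability $O(n^{-\infty})$, that is, $O(n^{-q})$ for every $q$.
We write $X\prec Y$ if, for every $\varepsilon>0$, $|X|\le n^\varepsilon Y$ with
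overwhelming probability, uniformly in the parameters. For $w\in\C$ and
$\eta>0$ put
\begin{gather*}
Y=A-w,\qquad R=(YY^*+\eta^2)^{-1},\qquad\tilde R=(Y^*Y+\eta^2)^{-1},\\
\mathbf H=\begin{pmatrix}0&Y\\Y^*&0\end{pmatrix},\qquad
G=(\mathbf H-i\eta)^{-1}=\begin{pmatrix}i\eta R&RY\\Y^*R&i\eta\tilde R\end{pmatrix},\\
v=\eta\tr R,\qquad u=\tr Y^*R,\qquad\mathcal D=\eta^2\tr R\tilde R,\qquad
\ell_\eta=\tfrac12\log\det(YY^*+\eta^2),
\end{gather*}
where $\tr=n^{-1}\Tr$. Then $\ell_0=\log|p_n(w)|$, $\partial_\eta\ell_\eta=nv$,
$\partial_w\ell_\eta=-nu/2$ and $\Delta_w\ell_\eta=2n\mathcal D$. Since
$\ell_\eta\sim n\log|w|$ at infinity,
\begin{equation}\label{mass}
\int_\C\mathcal D\,dw=\pi .
\end{equation}

Apart from \eqref{ces}, these are the results on random matrices that we quote.

\begin{proposition}\label{known}
Statements {\rm(i)} and {\rm(ii)} hold uniformly for $w$ in a bounded set.

{\rm(i)} {\rm(\cite{aek1,aek2}; see \cite[Section 3]{ces1}, \cite{ces2})}
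For $1/n\le\eta\le n$ we have $|v-v_*|\prec1/(n\eta)$ and
$\max_{a,b}|G_{ab}|\prec1$. Here $v_*=\int\eta(s^2+\eta^2)^{-1}d\pi_w(s)$, and
$\pi_w$ is the limiting singular value law of $Y$. This law has compact support
and $\int\log s\,d\pi_w=U(w)$. Moreover $v_*\le1$, and
$v_*\ge c\sqrt{1-|w|^2}$ if $|w|,\eta\le1$.

{\rm(ii)} {\rm(\cite[Chapter 5]{bs}, \cite[Theorem 2]{pz})}
With overwhelming probability $\|A\|\le3$. The least singular value of $Y$
satisfies $\PP(s_{\min}\le s/n)\le Cs+O(n^{-\infty})$ for all $s\ge0$.

{\rm(iii)} {\rm(\cite{mo} for $\beta=2$; \cite{dy,osm} for $\beta=1$)}
For fixed $w\in\D\setminus\mathbb R$, the correlation functions of
$\{\sqrt n(Z^{(n)}_j-w)\}_j$ converge vaguely to those of the infinite Ginibre
process $\Pi$, the determinantal process with kernel
$\pi^{-1}e^{\zeta\bar\zeta'-|\zeta|^2/2-|\zeta'|^2/2}$. Hence the point process
converges to $\Pi$ in distribution.
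\end{proposition}

Parts (i) and (ii) have the following standard consequence.

\begin{lemma}\label{apriori}
On any fixed disc $B$ we have $(\sup_Bh_n)_+\prec1$, $h_n(w)\prec1$ for each
$w\in B$, and $\E\int_B|h_n|^p=O(n^\varepsilon)$ for all $p\ge1$, $\varepsilon>0$.
\end{lemma}

\begin{proof}
Integrating (i) over $1/n\le\eta\le n$ gives $\ell_{1/n}-nU\prec1$. This holds
simultaneously on $B$, because $\ell_{1/n}$ is $n^2$-Lipschitz. In terms of the
singular values $s_j$ of $Y$,
\begin{equation}\label{small}
0\le\ell_{1/n}-\ell_0=\frac12\sum_j\log\Big(1+\frac1{n^2s_j^2}\Big)
\le C\,v(1/n)\Big(1+\log_+\frac1{ns_{\min}}\Big),
\end{equation}
and the right side is $\prec1$. The last claim follows by the Cauchy--Schwarz
inequality, since always $\|h_n\|_{L^{2p}(B)}\le Cn\log(2+\|A\|)$.
\end{proof}

Now let $m=n\eta$, $v_0=\sqrt{1-|w|^2}$ and $\Phi=\bar u+w$. On $\D$ we have
\begin{equation}\label{grad}
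|\nabla(\ell_\eta-nU)|=n|\Phi| .
\end{equation}
Let $W_\kappa=\{|w|\le1-\kappa,\ |\Im w|\ge\kappa\}$. We write
$\Ek=\int_{W_\kappa}\E[\,\cdot\,]\,dw$, and use $\Pk$ and $\|\cdot\|_p$ for the
corresponding finite measure and norms.

\begin{lemma}\label{loop}
For every $p\ge1$ there are $c,C>0$ such that, if $n^{-c}\le\kappa\le1/2$ and
$1\le m\le n^c$, then
\[
\|v-v_0\|_p\le\frac Cm,\qquad\Ek|\Phi|\le\frac C{\kappa^2n^{1/2}m^{1/4}} .
\]
\end{lemma}

The proof uses the cumulant expansion of \cite{kkp}. Local laws without the
factor $n^\varepsilon$ were obtained in Hermitian settings in \cite{cms} and,
through loop equations, in \cite{bmp}. The new point here is the bound on
$\Phi$. Averaging over $w$ lets us use \eqref{mass} in place of a local law for
two resolvents.

\begin{proof}
We may assume that $n$ is large, $m\le n^{1/4}$ and $\kappa\ge n^{-1/20}$.

\emph{Step 1: the expansion.}
Let $\partial,\bar\partial$ be the Wirtinger derivatives in $A_{ij}$, and let
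$\tau=\E\chi^2\in\{0,1\}$. Taylor's formula gives
\begin{equation}\label{cum}
\E[\bar A_{ij}\phi]=\frac1n\E[\partial\phi+\tau\bar\partial\phi]
+O\Big(n^{-3/2}\,\E\big[(1+|\chi_{ij}|)^3\sup|\nabla^2\phi|\big]\Big),
\end{equation}
where the supremum is over the matrices in which $A_{ij}$ is replaced by
$sA_{ij}$, $0\le s\le1$. With $E_{ij}$ the matrix units,
\begin{gather*}
\partial R=-RE_{ij}Y^*R,\qquad\bar\partial R=-RYE_{ji}R,\\
\partial(RY)=\eta^2RE_{ij}\tilde R,\qquad\bar\partial(RY)=-RYE_{ji}RY .
\end{gather*}
We shall use
\[
\eta^2\|R\|\le1,\quad\eta\|RY\|\le\tfrac12,\quad
\|\eta R\|_{\HS}^2+\|RY\|_{\HS}^2=\Tr R=n^2v/m .
\]
By Proposition~\ref{known}(i) and the identity
$\sum_b|G_{ab}|^2=\Im G_{aa}/\eta$, the entries of $G$, the quantities $u,v$, and
their first two derivatives in $A_{ij}$ are $\prec1$. By the resolvent expansion
this remains true when $A_{ij}$ is replaced by $sA_{ij}$. All these quantities
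are also bounded by a power of $n$, so events of probability $O(n^{-\infty})$
can be discarded.

\emph{Step 2: a minor.}
Let $I=\{1,2,n+1,n+2\}$ and $\Gamma=\|G_{II}\|$. A superscript $\circ$ refers to
the matrix $A$ with its first two rows and columns removed; traces are still
normalized by $n$. By Schur's formula,
\[
G_{II}=K^{-1},\qquad K=\mathbf H_{II}-i\eta-\mathbf B^*G^\circ\mathbf B,
\qquad\mathbf B=\mathbf H_{I^cI}.
\]
The four columns of $\mathbf B$ are centered and independent, they are
independent of $A^\circ$, and they involve neither $w$ nor $A_{12}$. Write
\[
K=-K_0+\mathcal E,\qquad
K_0=\begin{pmatrix}ivI_2&wI_2\\ \bar wI_2&ivI_2\end{pmatrix}.
\]
Given $A^\circ$, the matrix $\mathbf B^*G^\circ\mathbf B$ has mean $iv^\circ I_4$.
Its fluctuation has $L^q$ norm at most
$C_q\|G^\circ\|_{\HS}/n\le C_q(v^\circ/m)^{1/2}$, by the usual moment inequality
for quadratic forms \cite[Lemma B.26]{bs}. By interlacing
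$|v-v^\circ|\le C/m$. Hence, for every $q\ge1$,
\begin{equation}\label{err}
m^{1/2}\|\mathcal E\|\prec1,\qquad
\big\|\,m^{1/2}\|\mathcal E\|\,\big\|_q\le C_q(1+\|v\|_q).
\end{equation}
Let $P$ be the projection onto the indices $\{1,n+1\}$. It commutes with $K_0$,
so $[G_{II},P]=-G_{II}[\mathcal E,P]G_{II}$. Thus the entries of $G$ joining
$\{1,n+1\}$ to $\{2,n+2\}$ are at most $2\Gamma^2\|\mathcal E\|$ in modulus. Every
term of a second derivative of $G_{12}$ in $A_{12}$ is a product of three entries
of $G_{II}$, at least one of which is of this kind. Therefore
\begin{equation}\label{d2G}
|\nabla^2G_{12}|\le C\Gamma^4\|\mathcal E\| .
\end{equation}

Next differentiate $\det(\mathbf H-i\eta)=\det(\mathbf H^\circ-i\eta)\det K$ in
$\bar w$. This gives $n\bar u=n\bar u^\circ-\Tr K^{-1}K'$, where
$K'=\partial_{\bar w}K$ does not depend on $A_{12}$. So
\begin{equation}\label{dPhi}
|\nabla^j\Phi|\le C\Gamma^{j+1}\|K'\|/n,\qquad j=1,2 .
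\end{equation}
To bound $K'$, note that
$\partial_{\bar w}G=G\left(\begin{smallmatrix}0&0\\I&0\end{smallmatrix}\right)G$
satisfies $\|\partial_{\bar w}G\|_{\HS}^2=\Tr R\tilde R=n\mathcal D/\eta^2$. Both
of its diagonal blocks have trace $i\eta\Tr R^2Y$, and
\[
|\eta\Tr R^2Y|^2=\eta^2|\Tr\tilde R^{1/2}R^{1/2}\,Y\tilde R|^2
\le\eta^2\Tr R\tilde R\cdot\Tr R=n^3\mathcal Dv/m .
\]
Applying this to $A^\circ$, we find
$\E[\|K'\|^2\mid A^\circ]\le C+Cn\mathcal D^\circ(1+v^\circ)/m$. Since
$\int\mathcal D^\circ dw\le\pi$ by \eqref{mass},
\begin{equation}\label{Kprime}
\Ek\big[\|K'\|^2/(1+v^\circ)\big]\le Cn/m .
\end{equation}

\emph{Step 3: the first loop equation.}
Apply \eqref{cum} to $\phi=\eta R_{ij}\Phi$, sum over $i,j$ and divide by $n$.
As $\eta\tr A^*R=\eta u+\bar wv$, the result is
\begin{multline}\label{loop1}
\E[v|\Phi|^2]=\E\Big[\frac{\eta^3}{n^3}\Tr R\tilde RR-\eta u\Phi\Big]\\
-\tau\,\E\Big[\frac\Phi{n^2}\Tr(\eta RY\bar R)
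+\frac1{n^3}\Tr(RY\cdot\eta RY\bar R)\Big]+\mathcal R,
\end{multline}
where $\bar R=R^{\mathsf T}$ is the entrywise conjugate and $\mathcal R$ is the
remainder. The first trace term is at most $\mathcal D/(nm)$, and
$\eta u\prec n^{-3/4}$. If $A$ is real, then $Y^*-\bar Y^*=2i\,\Im w$, so
\[
2i(\Im w)\,RY\bar R=(RYY^*)\bar R-(RY)(\bar Y^*\bar R).
\]
Hence $\|\eta RY\bar R\|_{\HS}\le\kappa^{-1}n(v/m)^{1/2}$. The two terms
multiplying $\tau$ are therefore at most $\kappa^{-1}(v/nm)^{1/2}|\Phi|$ and
$\kappa^{-1}v/(nm)$.

The pairs $i=j$ contribute $O(n^{-3/2+\varepsilon})$ to $\mathcal R$. By symmetry
the other pairs contribute at most
$Cn^{-1/2}\E[(1+|\chi_{12}|)^3\sup|\nabla^2(G_{12}\Phi)|]$. With overwhelming
probability $\Gamma|A_{12}|\le1/2$. Then replacing $A_{12}$ by $sA_{12}$ at most
doubles $\Gamma$, changes $K$ by at most $|A_{12}|$, and changes $\Phi$ by at
most $C\Gamma\|K'\|/n$. Put
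\[
Q=(2+|\chi_{12}|+\Gamma+v+m^{1/2}\|\mathcal E\|)^8 .
\]
By \eqref{d2G} and \eqref{dPhi},
\[
|\mathcal R|\le\frac{C\,\E[Q|\Phi|]}{(nm)^{1/2}}
+\frac C{n^{3/2}}\,\E\frac{Q\|K'\|}{(1+v^\circ)^{1/2}}+O(n^{-3/2+\varepsilon}).
\]
Integrating \eqref{loop1} over $W_\kappa$ and using \eqref{mass} and
\eqref{Kprime}, we obtain
\[
\Ek[v|\Phi|^2]\le\frac{C\,\Ek[Q|\Phi|]}{\kappa(nm)^{1/2}}
+\frac{C(1+\|Q\|_2)}{\kappa nm^{1/2}} .
\]
Let $\Lambda=1+\Ek[Q^3/v]$. Then $\|Q\|_2\le\Lambda$ and
$\Ek[Q|\Phi|]\le(\Lambda\,\Ek[v|\Phi|^2])^{1/2}$. It follows that
$\Ek[v|\Phi|^2]\le C\kappa^{-2}n^{-1}m^{-1/2}\Lambda$, and so
\begin{equation}\label{Phi}
\Ek|\Phi|\le C\kappa^{-1}n^{-1/2}m^{-1/4}\Lambda .
\end{equation}
For $s\ge1$ we have
\begin{equation}\label{mono}
v(\eta)\ge v(s\eta)/s,\qquad\Gamma(\eta)\le s\,\Gamma(s\eta);
\end{equation}
the second inequality comes from $\|(G^2)_{II}\|\le\Gamma/\eta$. The first one,
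with $s=n^\varepsilon/\kappa$, and Proposition~\ref{known}(i) show that
$1/v\prec\kappa^{-3/2}$. Also $1/v\le(\|Y\|^2+\eta^2)/\eta$ always, and $Q\prec1$.
Thus \eqref{Phi} gives the crude bound $\Ek|\Phi|\le n^{-1/4}$.

\emph{Step 4: the second loop equation.}
Let $p$ be even and $\psi=(v-v_0)^{p-1}$. Apply \eqref{cum} to
$\phi=(RY)_{ij}\psi$, sum, and divide by $n$. Since
$\tr A^*RY=v_0^2-\eta v+\bar w\Phi$,
\begin{multline*}
\E[(v^2-v_0^2)\psi]=\E\Big[\frac\eta{n^3}\Tr(YY^*R^3)\psi'
+(\bar w\Phi-\eta v)\psi\Big]\\
+\tau\,\E\sum_{i,j}\Big[\frac{(RY)_{ij}^2}{n^2}\psi
+\frac{\eta(RY)_{ij}(R^2Y)_{ij}}{n^3}\psi'\Big]+O(n^{-1/2+\varepsilon}),
\end{multline*}
where $\psi'=d\psi/dv$. Each of the two coefficients of $\psi'$ is at most
$v/m^2$ in modulus, and $n^{-2}\sum|(RY)_{ij}|^2\le v/m$. With $X=m|v-v_0|$
we get
\[
\E\big[(v+v_0)(X^p-X^{p-1}-2pX^{p-2})\big]
\le Cm^pn^\varepsilon(\E|\Phi|+n^{-1/2}).
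\]
For large $X$ we have $v+v_0\ge\max(v_0,1/m)$, and for bounded $X$ we have
$v+v_0\le C(v_0+1/m)$. So the expression in square brackets is at least
$(v_0+1/m)(X^p/4-C_p)$. Divide by $v_0+1/m$, integrate over $W_\kappa$, and use
the crude bound. This yields $\Ek X^p\le C+Cm^{p+1}n^{\varepsilon-1/4}$, which
proves the first claim for $m\le n^{c_p}$, $c_p=1/(8p+8)$.

\emph{Step 5: the bound on $\Lambda$.}
We use Step 4 with a large absolute $p$. We have
$\|K_0^{-1}\|=(v^2+|w|^2)^{-1/2}$. So $\Gamma\le2$ if $|v-v_0|\le1/4$ and
$\|\mathcal E\|\le1/4$. By \eqref{err} and Step 4,
$\Pk(\Gamma>2)\le Cm^{-p/2}$. Since $v_0\ge\sqrt\kappa$, \eqref{mono} now gives
\[
\Pk(\Gamma>2s)\le Cs^{-p/2},\qquad\Pk(1/v>2s/\kappa)\le Cs^{-p}
\]
for $1\le s\le n^{c_p/2}$, provided the constant $c$ of the lemma is small. Larger
$s$ are covered by $\Gamma\prec1$ and $1/v\prec\kappa^{-3/2}$. Hence
$\|Q^3\|_2\le C$ and $\|1/v\|_2\le C/\kappa$. So $\Lambda\le C/\kappa$, and
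\eqref{Phi} gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t4}]
Put $w'=w+\zeta/\sqrt n$. It is enough to show, for each $q\ge2$, that
\begin{equation}\label{tail}
\int_\D\PP(|h_n(w')-h_n(w)|>\lambda)\,dw\le C_q\lambda^{-q}
\qquad\text{if }\lambda\ge\max(2,|\zeta|^{1/q}).
\end{equation}
Let $c'>0$ be small in terms of $q$. For $\lambda>n^{c'}$, \eqref{tail} follows
from Lemma~\ref{apriori} and Markov's inequality. Otherwise take
$\kappa=\lambda^{-q}$ and $m=\lambda^{16q}$, so that Lemma~\ref{loop} applies with
$p=2q$. The set $\D\setminus W_{2\kappa}$ has area $O(\lambda^{-q})$. For
$w\in W_{2\kappa}$ the segment $[w,w']$ lies in $W_\kappa$. Write
\[
h_n=(\ell_\eta-nU)-mv_0-\int_1^m\big(v(m'/n)-v_0\big)\,dm'
-(\ell_{1/n}-\ell_0-v_0).
\]
By \eqref{grad}, the increment of the first term from $w$ to $w'$ has integrated
expectation at most
$\sqrt n\,|\zeta|\,\Ek|\Phi|\le C|\zeta|\kappa^{-2}m^{-1/4}\le C\lambda^{-q}$.
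The increment of $mv_0$ is at most $m(2|\zeta|/\sqrt n)^{1/2}\le1$. The third term
has $\|\cdot\|_{2q}$ norm at most $C\log m\le C\sqrt\lambda$. By \eqref{small} and
Proposition~\ref{known}(ii), the last term exceeds $\lambda/10$ in modulus on a
set of $\Pk$-measure at most
$\Pk(v(1/n)>c\sqrt\lambda)+Ce^{-\sqrt\lambda}+O(n^{-\infty})\le C\lambda^{-q}$.
This proves \eqref{tail}.
\end{proof}

\section{Proofs and concluding remarks}

We assume {\bf A1} and {\bf A2} and use Section~2 with $p=p_n$. Thus $S$, $T$ and
$J$ are taken at the parameter $t_n$. Put
\[
\xi_n(x)=H_n(x)-h_n(Sx),\qquad\delta=1/100 .
\]
Fix a disc $B$ centered at $0$ that contains $\D$ and the support of $\varphi$,
and let
\[
B_{\rm in}=\{n^{-\delta}\le|x|\le1-t_n-n^{-\delta}\},\qquad
B_{\rm out}=B\cap\{|x|\ge1-t_n+n^{-\delta}\}.
\]
We first give a rough bound on all of $B$.

\begin{lemma}\label{rough}
For every $\varepsilon>0$, $\E\int_B|\xi_n|^2=O(n^\varepsilon)$.
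\end{lemma}

\begin{proof}
For $h_n\circ S$ use $J\le1$ and Lemma~\ref{apriori}. For $H_n$, let
$d=n^{-1/2+\varepsilon}$ and let $x_0\ne0$ range over the points of the lattice
$d\mathbb Z^2$ within distance $2d$ of $B$. With overwhelming probability
$h^*\le n^\varepsilon$ and $h_n(Sx_0)\ge-n^\varepsilon$ for all these $x_0$. Then
$H_n\le2n^\varepsilon$ by Lemma~\ref{comp}(a). In Lemma~\ref{comp}(b), applied at
$x_0$, the first term on the right is negligible. So some $x_1$ satisfies
$H_n(x_1)-c_1n|x_1-x_0|^2\ge-2n^\varepsilon$, which forces $|x_1-x_0|\le d$.
Lemma~\ref{sub} gives
$\fint_{B(x_0,2d)}|H_n|^2\le Cn^{4\varepsilon}/|x_0|^2$. Summing over $x_0$,
$\int_B|H_n|^2\le Cn^{4\varepsilon}\log n$. On the exceptional event use
$\|H_n\|_{L^2(B)}\le Cn\log(n+\|A\|)$, which follows from the Gauss--Lucas
theorem.
\end{proof}

Consequently a random set of expected area $O(n^{-c})$ contributes $o(1)$ to
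$\E\int|\xi_n|$. This applies to $B\setminus(B_{\rm in}\cup B_{\rm out})$.

\begin{lemma}\label{outside}
$\E\int_{B_{\rm out}}|\xi_n+\frac12\log(1-t)|\to0$.
\end{lemma}

\begin{proof}
Here $w=Sx=x/(1-t_n)$ and $|w|\ge1+n^{-\delta}$. Take a cutoff
$\phi\ge0$ supported outside $\D$, equal to $1$ on
$\{1+n^{-\delta}/2\le|z|\le C_0\}$, with $|\Delta\phi|\le Cn^{2\delta}$. The
number of eigenvalues in this annulus is at most
$L_n(\phi)=\frac1{2\pi}\int h_n\Delta\phi$, whose expectation is
$O(n^{3\delta})$. By Lemma~\ref{apriori}, outside a set of expected area
$O(n^{-c})$ we may therefore assume that $h^*\le n^\delta$, that
$h_n(w)\ge-n^\delta$, and that $B(w,n^{-1/4})$ contains no eigenvalue.

Let $q(z)=p_n(z)/z^n$, so that $\log|q|=h_n$ outside $\D$. The
Borel--Carath\'eodory inequality gives $|q(z)/q(w)-1|\le Cn^{\delta-1/12}$ for
$|z-w|\le n^{-1/3}$. On the circle $z_\theta$ of Lemma~\ref{comp},
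\[
|z_\theta|^2=|w|^2\big(1-2t_n(1-t_n)(1-\cos\theta)\big)
=|w|^2-\frac{1-t_n}{t_n}|z_\theta-w|^2 .
\]
So $|p_n(z_\theta)-q(w)z_\theta^n|/|p_n(w)|$ is at most
$Cn^{\delta-1/12}e^{-ck(1-\cos\theta)}$ if $|z_\theta-w|\le n^{-1/3}$, and at most
$2e^{2n^\delta-cn^{1/3}}$ otherwise. Applying \eqref{cauchy} to
$p_n(z)-q(w)z^n$, we get
\[
e^{\xi_n(x)}=\frac{n!\,|x|^{n-k}}{(n-k)!\,n^ke^{nV_{t_n}(x)}}+O(n^{\delta-1/12}).
\]
The fraction equals $n!\,e^k(1-t_n)^{n-k}/((n-k)!\,n^k)$, which tends to
$(1-t)^{-1/2}$ by Stirling's formula.
\end{proof}

Inside the support we use Theorem~\ref{t4}. For $w\in\D$ let
\[
N(w)=1+\sup_{|z|\le C_0}\big\{h_n(z)-h_n(w)-(\sqrt n\,|z-w|)^{1/5}\big\}.
\]

\begin{lemma}\label{ui}
For every $p\ge1$, $\sup_n\int_\D\E N^p<\infty$. Moreover
\[
\sup_n\E\int_{B_{\rm in}}|\xi_n|^{4/3}<\infty .
\]
\end{lemma}

\begin{proof}
For $a\in\mathbb Z^2$ with $|a|\le2C_0\sqrt n$ let
\[
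X_a=\int_{B(a,2)}|h_n(w+\zeta/\sqrt n)-h_n(w)|\,d\zeta .
\]
Since $h_n(z)+n|z|^2/2$ is subharmonic, $N\le C+\max_a(X_a-|a|^{1/5})_+$.
Theorem~\ref{t4} gives $\int_\D\E X_a^q\le C_q(1+|a|)$ for every $q$. Summing
over $a$ with $q>p+15$ proves the first claim.

Let $x_0$ be within $n^{-1/2}$ of $B_{\rm in}$. Put $y=|x_0|$, $w_0=Sx_0$ and
$M=N(w_0)+y^{-2/9}$, and suppose for now that $N(w_0)\le n^{1/10}$. Then
$h^*\le h_n(w_0)+Cn^{1/10}$. Let $|x-x_0|\le n^{-1/4}$, $w=Sx$ and
$s=k(1-\cos\theta)$. On the circle $z_\theta$ we have
\[
n|z_\theta-w|^2\le2s,\qquad n[U(w)-U(z_\theta)]=s|x|/|w|\ge sy/2 .
\]
Since $(2s)^{1/10}-sy/4\le Cy^{-1/9}$, Lemma~\ref{comp}(a) and \eqref{reg} give
\begin{align}
H_n(x)-h_n(w_0)&\le N(w_0)+Cy^{-1/9}+C(\sqrt n\,|x-x_0|/y)^{1/5}\notag\\
&\le CM+\tfrac12c_1n|x-x_0|^2 .\label{upper}
\end{align}
Now apply Lemma~\ref{comp}(b) at $x_0$. The first term on the right, and the
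points $x'$ with $|x'-x_0|>n^{-1/4}$, contribute $o(e^{h_n(w_0)})$. So some $x_1$
with $|x_1-x_0|\le n^{-1/4}$ satisfies
$H_n(x_1)-h_n(w_0)\ge c_1n|x_1-x_0|^2-C$. By \eqref{upper},
$n|x_1-x_0|^2\le CM$. Lemma~\ref{sub} with $d=C\sqrt{M/n}$ then yields
\[
\fint_{B(x_0,n^{-1/2})}|H_n-h_n(w_0)|^{4/3}\le CM(M/y)^{4/3}
\le CN(w_0)^{7/3}y^{-4/3}+Cy^{-50/27}.
\]
On the same disc $|h_n(Sx)-h_n(w_0)|\le N(Sx)+N(w_0)+Cy^{-1/5}$.
We integrate these bounds over $x_0$ and take expectations. The result is bounded,
by H\"older's inequality, the first claim and $J\le1$. The points $x_0$ with
$N(Sx_0)>n^{1/10}$ form a set of expected area $O(n^{-\infty})$, and they
contribute $o(1)$ by Lemma~\ref{rough}.
\end{proof}

Next we identify the local limit of the functions $F_w$ of Lemma~\ref{comp}(c).
The analogous limit for random unitary matrices was constructed in \cite{cnn}.
Call a random entire function $F$ \emph{admissible} if
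\begin{enumerate}
\item $F(0)=1$ and $\sup_\zeta|F(\zeta)|e^{-|\zeta|^2/2-|\zeta|^{1/5}}<\infty$
almost surely;
\item $(\log|F(\zeta)|-|\zeta|^2/2)/|\zeta|\to0$ in probability as $\zeta\to\infty$;
\item the zeros of $F$ have the law of $\Pi$.
\end{enumerate}
For $a\in\C$ write $F^a(\zeta)=F(a+\zeta)e^{-\bar a\zeta}/F(a)$.

\begin{lemma}\label{limit}
There is a measurable map $\Pi\mapsto F_\Pi$ such that $F_\Pi$ is admissible and
every admissible function with zero set $\Pi$ equals $F_\Pi$ almost surely.
For each $a$ we have $(F_\Pi)^a=F_{\Pi-a}$ almost surely, and the law of $F_\Pi$
is rotation invariant. If $W$ is independent of $A$ and uniform on a compact
annulus in $\D$, then $(W,F_W)\stackrel{w}{\to}(W,F_\Pi)$ in the locally uniform
topology, with $\Pi$ independent of $W$.
\end{lemma}

\begin{proof}
When $w$ and $w+\zeta/\sqrt n$ lie in $\D$,
\begin{equation}\label{logF}
\log|F_w(\zeta)|=\tfrac12|\zeta|^2+h_n(w+\zeta/\sqrt n)-h_n(w)
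\le\tfrac12|\zeta|^2+|\zeta|^{1/5}+N(w).
\end{equation}
By Lemma~\ref{ui} and Montel's theorem, $(W,F_W,N(W))$ is tight. Let $F$ be the
second coordinate of a subsequential limit. It satisfies (1) by \eqref{logF}, and
(2) by Theorem~\ref{t4} and Fatou's lemma. By Hurwitz's theorem and
Proposition~\ref{known}(iii), its zeros form a copy of $\Pi$ independent of $W$.

Take two admissible functions, and couple them so that they have the same zeros
and are conditionally independent given these zeros. By (1) and Hadamard's
theorem their ratio is $e^{a\zeta+b\zeta^2}$. By (2), applied along several rays,
$a=b=0$. So their conditional laws given the zeros are one and the same point
mass. This defines $F_\Pi$ and identifies all subsequential limits.

Finally, $\Pi$ is invariant under translations and rotations. So if $F$ is
admissible, then so are $F^a$ and $F(e^{i\theta}\,\cdot)$. The remaining
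assertions follow from uniqueness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
Fix a small $\kappa>0$ and let $\mathcal K=\{\sqrt t+\kappa\le|w|\le1-\kappa\}$.
For large $n$ we have $T(\mathcal K)\subset B_{\rm in}$. By Lemma~\ref{ui}, the
rest of $B_{\rm in}$ contributes $O(\kappa^{1/4})+o(1)$ to $\E\int|\xi_n|$.
In view of Lemmas~\ref{rough} and \ref{outside}, it remains to study
\[
\int_{T(\mathcal K)}\varphi\,\xi_n
=\int_{\mathcal K}\varphi(Tw)J(w)\log|\Xi(w)|\,dw .
\]

We begin with a deterministic observation. Suppose that $w_n\to w\in\mathcal K$,
that $F_{w_n}\to F$ locally uniformly, and that
$|F_{w_n}(\zeta)|\le Ce^{|\zeta|^2/2+|\zeta|^{1/5}}$ whenever
$w_n+\zeta/\sqrt n\in\D$. Then
\begin{equation}\label{Xi}
\Xi(w_n)\to I_{\sqrt t/\bar w}(F).
\end{equation}
Indeed, with $s=k(1-\cos\theta)$, the integrand defining $\Xi(w_n)$ is bounded by
\[
C\sqrt k\,\exp\big\{(2s)^{1/10}-(1-t_n/|w_n|^2)s\big\}.
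\]
After the substitution $\theta=y/\sqrt k$, dominated convergence applies. If
$t>0$, then $k\to\infty$ and $k^{-1/2}\omega_k(y/\sqrt k)$ tends to the standard
Gaussian density. If $t=0$, the argument of $F_{w_n}$ tends to $0$, and
$\int\omega_k=1$ gives the limit $1=I_0(F)$.

Let $W$ be uniform on $\mathcal K$ and independent of $A$. The definition of $F_w$
gives $F_{w+a/\sqrt n}=(F_w)^a$. Along a subsequence, use a Skorokhod coupling in
which $(W,F_W,N(W))$ converges almost surely. By Lemma~\ref{limit},
\eqref{logF} and \eqref{Xi}, almost surely,
\begin{equation}\label{shift}
\Xi(W+a/\sqrt n)\to I_{\sqrt t/\bar W}(F_{\Pi-a})
\quad\text{for $a=0$ and for almost every $a$.}
\end{equation}
The case $a=0$, Fatou's lemma and Lemma~\ref{ui} show that
\begin{equation}\label{fatou}
\int_{|x|<1-t}\E\,\big|\log|I_{\sqrt t/|S_tx|}(F_\Pi)|\big|^{4/3}\,dx<\infty .
\end{equation}
Here we let $\kappa\to0$ and used the rotation invariance of $F_\Pi$. In
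particular $b_t$ is well defined almost everywhere and locally integrable.

Let $[\,\cdot\,]_M$ denote truncation to $[-M,M]$, and let
$\gamma_M(w)=\E[\log|I_{\sqrt t/\bar w}(F_\Pi)|]_M$. The functions
$(\varphi\circ T)J$ converge uniformly on $\mathcal K$ to a continuous function
$\tilde\varphi$. So for fixed $M$ and $\rho$,
\[
\int_{\mathcal K}(\varphi\circ T)J\,[\log|\Xi|]_M
=\int_{\mathcal K}\tilde\varphi(w)\fint_{|a|\le\rho}
\big[\log|\Xi(w+a/\sqrt n)|\big]_M\,da\,dw+o(1).
\]
By \eqref{shift}, the $L^1(\PP)$ distance from the right side to
$\int_{\mathcal K}\tilde\varphi\gamma_M$ has upper limit at most
\[
C\int_{\mathcal K}\E\Big|\fint_{|a|\le\rho}
\big[\log|I_{\sqrt t/\bar w}(F_{\Pi-a})|\big]_M\,da-\gamma_M(w)\Big|\,dw .
\]
The process $\Pi$ is stationary and has a trivial tail $\sigma$-field \cite{oo},
so it is ergodic. By the mean ergodic theorem the last expression tends to $0$ as
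$\rho\to\infty$. By Lemma~\ref{ui} and \eqref{fatou}, removing the truncation
costs $O(M^{-1/3})$. Letting $M\to\infty$ and then $\kappa\to0$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{t1} and \ref{t2}]
Write $g_n=g_{f,t_n}$ and $g=g_{f,t}$. We have
\[
L_n^{(k)}(f)-n\int f\,d\nu_{t_n}=\frac1{2\pi}\int H_n\,\Delta f,\qquad
L_n(g_n)-n\fint_\D g_n=\frac1{2\pi}\int(h_n\circ S)\,\Delta f .
\]
Theorem~\ref{t3} with $\varphi=\Delta f$ therefore gives, in $L^1(\PP)$,
\begin{equation}\label{mean}
\Big(L_n^{(k)}(f)-n\int f\,d\nu_{t_n}\Big)-\Big(L_n(g_n)-n\fint_\D g_n\Big)
\to\frac1{2\pi}\int b_t\,\Delta f .
\end{equation}
Subtracting expectations, $\bar L_n^{(k)}(f)-\bar L_n(g_n)\to0$ in $L^1(\PP)$.

It remains to replace $g_n$ by $g$. The functions
$\Delta g_n=((\Delta f)\circ T)\,J\,\mathbf 1_{|w|>\sqrt{t_n}}$ are supported in a
fixed disc and are bounded in $L^\infty$ and in total variation. Hence they are
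bounded in $H^{1/3}$. They converge almost everywhere to $\Delta g$, and so in
$H^{1/4}$ by interpolation. Thus $\phi g_n\to\phi g$ in $H^{9/4}$, where $\phi$ is
a smooth cutoff supported in $B(0,4)$ and equal to $1$ on $B(0,3)$. Since
$\int\Delta f=0$, the functions $g_n$ and $g$ are uniformly bounded. By
Proposition~\ref{known}(ii), the cutoff changes their linear statistics by
$o(1)$ in $L^2(\PP)$.

By \eqref{ces} and the uniform boundedness principle, the maps
$\bar L_n:H^{9/4}_0(B(0,4))\to L^2(\PP)$ have uniformly bounded norms. Hence
$\bar L_n(g_n)-\bar L_n(g)\to0$ in $L^2(\PP)$. The Gaussian limit now follows from
\eqref{ces}, and joint convergence follows from the Cram\'er--Wold device.
Theorem~\ref{t1} is the case $t=0$.
\end{proof}

\begin{remark}
Bulk universality, Proposition~\ref{known}(iii), is needed only when $t>0$. For
$t=0$ the limit in \eqref{Xi} is $1$ whatever $F$ may be. Formula \eqref{mean}
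also identifies the centering up to $o(1)$, but we have no closed form for the
function $\gamma$ that appears in it.
\end{remark}

\begin{remark}
The proof gives no rate of convergence, since it relies on the ergodic theorem.
It does not cover $k/n\to1$, where the zeros contract to the origin and must be
rescaled. It also uses the rotational symmetry of $U$ to choose the contours in
Lemma~\ref{comp}. Elliptic and deformed matrix models are not treated here.
\end{remark}

\begin{thebibliography}{99}

\bibitem{aek1} J.~Alt, L.~Erd\H os and T.~Kr\"uger, \emph{Local inhomogeneous
circular law}, Ann. Appl. Probab. \textbf{28} (2018).

\bibitem{aek2} J.~Alt, L.~Erd\H os and T.~Kr\"uger, \emph{Spectral radius of
random matrices with independent entries}, Probab. Math. Phys. \textbf{2} (2021).

\bibitem{anp} J.~Angst, O.~Nguyen and G.~Poly, \emph{Convergence of higher
derivatives of random polynomials with independent roots}, arXiv:2601.01212.

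\bibitem{bs} Z.~Bai and J.~W.~Silverstein, \emph{Spectral analysis of large
dimensional random matrices}, 2nd ed., Springer, 2010.

\bibitem{bmp} P.~Bourgade, K.~Mody and M.~Pain, \emph{Optimal local law and
central limit theorem for $\beta$-ensembles}, Comm. Math. Phys. \textbf{390} (2022).

\bibitem{cms} C.~Cacciapuoti, A.~Maltsev and B.~Schlein, \emph{Bounds for the
Stieltjes transform and the density of states of Wigner matrices}, Probab. Theory
Related Fields \textbf{163} (2015).

\bibitem{cnn} R.~Chhaibi, J.~Najnudel and A.~Nikeghbali, \emph{The circular
unitary ensemble and the Riemann zeta function: the microscopic landscape and a
new approach to ratios}, Invent. Math. \textbf{207} (2017).

\bibitem{ces1} G.~Cipolloni, L.~Erd\H os and D.~Schr\"oder, \emph{Central limit
theorem for linear eigenvalue statistics of non-Hermitian random matrices},
Comm. Pure Appl. Math. \textbf{76} (2023).

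\bibitem{ces2} G.~Cipolloni, L.~Erd\H os and D.~Schr\"oder, \emph{Fluctuation
around the circular law for random matrices with real entries}, Electron. J.
Probab. \textbf{26} (2021).

\bibitem{dy} S.~Dubova and K.~Yang, \emph{Bulk universality for complex
eigenvalues of real non-symmetric random matrices with i.i.d.\ entries},
arXiv:2402.10197.

\bibitem{fy} R.~Feng and D.~Yao, \emph{Zeros of repeated derivatives of random
polynomials}, Anal. PDE \textbf{12} (2019).

\bibitem{hhjk} B.~C.~Hall, C.-W.~Ho, J.~Jalowy and Z.~Kabluchko, \emph{Roots of
polynomials under repeated differentiation and repeated applications of
fractional differential operators}, arXiv:2312.14883.

\bibitem{hp} B.~C.~Hall and D.~Perales, \emph{Repeated differentiation of
deterministic polynomials with asymptotically radial root distributions},
arXiv:2607.16954.

\bibitem{hk} J.~Hoskins and Z.~Kabluchko, \emph{Dynamics of zeroes under repeated
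differentiation}, Exp. Math. \textbf{32} (2023).

\bibitem{hc} I-S.~Hu and C.-C.~Chang, \emph{The common limit of the linear
statistics of zeros of random polynomials and their derivatives},
arXiv:1701.03946.

\bibitem{j} J.~Jalowy, \emph{Heat flow and repeated differentiation of
polynomials with i.i.d.\ roots}, arXiv:2609.24867.

\bibitem{jm} J.~Jalowy and A.~Marynych, \emph{Zeros and exponential profiles of
(random) polynomials III: Fluctuations}, arXiv:2611.36092.

\bibitem{k} Z.~Kabluchko, \emph{Critical points of random polynomials with
independent identically distributed roots}, Proc. Amer. Math. Soc. \textbf{143}
(2015).

\bibitem{kkp} A.~Khorunzhy, B.~Khoruzhenko and L.~Pastur, \emph{Asymptotic
properties of large random matrices with independent entries}, J. Math. Phys.
\textbf{37} (1996).

\bibitem{mo} A.~Maltsev and M.~Osman, \emph{Bulk universality for complex
non-Hermitian matrices with independent and identically distributed entries},
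arXiv:2310.11429.

\bibitem{or} S.~O'Rourke, \emph{Critical points of random polynomials and
characteristic polynomials of random matrices}, Int. Math. Res. Not. (2016).

\bibitem{or26} S.~O'Rourke, \emph{Repeated differentiation of random polynomials
with i.i.d.\ rotationally invariant roots}, arXiv:2609.23909.

\bibitem{os} S.~O'Rourke and S.~Steinerberger, \emph{A nonlocal transport
equation modeling complex roots of polynomials under differentiation}, Proc.
Amer. Math. Soc. \textbf{149} (2021).

\bibitem{oo} H.~Osada and S.~Osada, \emph{Discrete approximations of
determinantal point processes on continuous spaces: tree representations and tail
triviality}, J. Stat. Phys. \textbf{170} (2018).

\bibitem{osm} M.~Osman, \emph{Bulk universality for real matrices with
independent and identically distributed entries}, arXiv:2402.04071.

\bibitem{pz} G.~Pan and W.~Zhou, \emph{Circular law, extreme singular values and
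potential theory}, J. Multivariate Anal. \textbf{101} (2010); numbering as in
arXiv:0705.3773.

\bibitem{pr} R.~Pemantle and I.~Rivin, \emph{The distribution of zeros of the
derivative of a random polynomial}, Advances in Combinatorics, Springer, 2013.

\bibitem{rv} B.~Rider and B.~Vir\'ag, \emph{The noise in the circular law and the
Gaussian free field}, Int. Math. Res. Not. (2007).

\bibitem{tot} V.~Totik, \emph{Distribution of critical points of polynomials},
Trans. Amer. Math. Soc. \textbf{372} (2019).

\bibitem{zhu} H.~Zhu, \emph{Convergence for small-order derivatives of random
polynomials with independent roots}, arXiv:2609.15984.

\end{thebibliography}

\end{document}
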